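\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{scenario}{Scenario}

\title{Delay-Compensated Distributed Observers against Smart Spoofers:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An asynchronous network with bounded delays is to estimate the state of a linear plant with real, simple eigenvalues. Each regular node has at most $f$ adversarial neighbors, and each of them can deliver packets to it under $\beta$ borrowed identities per update period. Safi's main theorem asserts that local filtering succeeds if the graph is strongly $(3(\beta+1)f+1)$-robust with respect to the nodes that detect each unstable mode. The printed update rule does not compensate for delays, and for that rule the assertion is false. We make the standard time-stamp correction and prove the theorem, with the same graph condition and an exponential rate, by one short extremal argument. No acyclic subgraph, layering or motif is needed. As in the original paper, activation messages may be suppressed but not forged. We show that this restriction cannot simply be dropped, and that a different choice of parent nodes removes it under the same graph condition.
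\end{abstract}

\section{Introduction}

A networked control system is only as reliable as the data that its components exchange. A compromised sensor may lie about its own estimate. If messages are not authenticated, it may also speak in the name of a healthy sensor. Safi \cite{safi} calls an adversary with both abilities a \emph{smart spoofer}, and asks on which graphs a network of observers can still recover the state of a linear time-invariant (LTI) plant. The main result there, \cite[Theorem~3]{safi}, gives strong $(3(\beta+1)f+1)$-robustness as a sufficient condition. Here $f$ bounds the number of spoofers around a node, and $\beta$ measures how many identities each can borrow. This paper gives a short proof of that result, after a necessary correction to its update rule.

Discarding extreme values is a classical defense in approximate agreement \cite{dolev}. It was related to graph robustness in \cite{leblanc}, and analyzed under delays and asynchrony in \cite{dibaji}. Mitra and Sundaram \cite{ms16,ms19} brought it to distributed observers with Byzantine nodes, and in \cite{ms18} they handled delays by means of time stamps. Their analysis is the closest to ours and the simplest that we know of; see also \cite{mgsa}. It shows that a preliminary algorithm terminates, that its output is a layered acyclic graph, and that each filtered update is a convex combination of values from lower layers. An induction over the layers then gives convergence. These results concern a fixed set of faulty nodes, so they do not cover a spoofer who keeps changing identities. The proof in \cite{safi} follows the same plan and adds a decomposition of each neighborhood into four-node motifs. It passes through five lemmas and two earlier theorems.

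We look instead at the set of regular nodes for which the scheme fails. Robustness forces some member of this set to start filtering, and the first member to do so cannot fail. Two standard observations from the works above remain in use: robustness can be applied to a set of stalled nodes, and trimming keeps a value within the range of the honest ones. The rest of the machinery disappears. Throughout, the eigenvalues are real and simple, delays and update gaps are bounded, and the capacity of a spoofer is counted at the receiver. In this setting we contribute the following.
\begin{itemize}
\item We prove \cite[Theorem~3]{safi} with the delay compensation of \cite{ms18}, using a three-sentence counting lemma and two short paragraphs (Theorem~\ref{th:main}). The graph condition, the thresholds and the freedom in the weights are unchanged. As in \cite{safi}, activation messages are not forged.
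\item We show that the statement is false without delay compensation, and false for the original parent selection if activation messages can be forged (Scenarios~\ref{sc:delay} and~\ref{sc:flag}).
\item We show that the same graph condition suffices against arbitrary forged contents if parents are selected by a hop count, adapting the freshness indices of \cite{aoi} (Theorem~\ref{th:rank}).
\end{itemize}

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:obs} describes the observers. The proofs are in Section~\ref{sec:main} and the two counterexamples in Section~\ref{sec:ex}. Section~\ref{sec:concl} concludes.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Notations}

\subsubsection{Graph Theory}
The network is a finite directed graph $\mathcal G=(\mathcal V,\mathcal E)$. The neighbors of $i$ are the nodes that can transmit to it, $\mathcal N_i=\{\ell:(\ell,i)\in\mathcal E\}$.

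\begin{definition}[Strong robustness \cite{ms19}]
The graph $\mathcal G$ is \emph{strongly $r$-robust with respect to} $\mathcal S\subseteq\mathcal V$ if every nonempty $\mathcal C\subseteq\mathcal V\setminus\mathcal S$ contains a node with at least $r$ neighbors outside $\mathcal C$.
\end{definition}

\subsubsection{Linear Algebra}
We write $\sigma_U(A)$ for the set of eigenvalues of $A$ with modulus at least one, and call these the unstable modes. A matrix is Schur stable if it has none.

\subsection{System Dynamics and Distributed Observers}
The plant and the measurement of node $i$ are
\begin{equation}
x[k+1]=Ax[k],\qquad y_i[k]=C_ix[k],\qquad x[k]\in\mathbb R^n .
\end{equation}
Node $i$ maintains an estimate $\hat x_i[k]$ and exchanges packets along the edges of $\mathcal G$. Each packet bears a sender's name. For every $\ell\in\mathcal N_i$, node $i$ has one \emph{register}, which holds the packet that most recently arrived under the name $\ell$. We call $\ell$ the \emph{owner} of this register.

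\subsection{Adversarial Model}
The nodes are divided into regular nodes $\mathcal R$, which follow the protocol and use their own names, and spoofers $\mathcal A$.

\begin{definition}[Smart spoofers \cite{safi}]
A \emph{smart spoofer} knows the whole system and its history. On each outgoing edge it may send packets with contents, names and timing of its choice. It has \emph{capacity} $\alpha\ge1$ if the packets that it delivers to any one node in any one step bear at most $\alpha$ names, its own included. The set $\mathcal A$ is \emph{$f$-local} if $|\mathcal N_i\cap\mathcal A|\le f$ for every $i\in\mathcal R$.
\end{definition}

From now on $\mathcal A$ is $f$-local and its members have capacity $\alpha$. The borrowed names may vary with time and with the receiver.

\subsection{Problem Statement}

\begin{assumption}\label{as:clock}
The nodes share a clock, and every regular node updates at least once in any $\bar k$ consecutive steps.
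\end{assumption}

\begin{assumption}\label{as:link}
After a finite start-up period, every regular node receives from each neighbor, under that neighbor's own name, at least one packet in any $\bar k$ consecutive steps. Packets sent by regular nodes are delayed by at most $\bar\tau$ steps.
\end{assumption}

With $\beta$ as in \cite{safi}, we put
\[
\beta=\alpha\bar k-1,\qquad F=(\beta+1)f=\alpha\bar kf,\qquad D=\bar k+\bar\tau .
\]

\begin{definition}[Resilient omniscience]
A scheme achieves \emph{resilient omniscience} if $\hat x_i[k]-x[k]\to0$ for every $i\in\mathcal R$, for all initial conditions and all admissible behaviors of the spoofers.
\end{definition}

\begin{remark}
Assumption~\ref{as:link} spells out the bounds attached to the update rule (5) of \cite{safi}. It applies to spoofers too, as in Lemma~1 there, since prolonged silence would expose them. That paper does not say whether $\alpha$ counts departures or arrivals. Its proofs use the count at the receiver, and so do we; for constant delays, a bound on departures gives the same bound on arrivals.

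One could instead impose the period $\bar k$ and the capacity $\alpha$ only at the senders, and let all delays vary in $[0,\bar\tau]$. A register would then hold a packet that arrived within the last $\bar k+\bar\tau$ steps, and hence departed within the last $\bar k+2\bar\tau$. Both theorems below would hold, by the same proofs, with $D=\bar k+2\bar\tau$ and the larger value $F=\alpha Df$.
\end{remark}

\section{Resilient Distributed Observers}\label{sec:obs}

\begin{assumption}\label{as:eig}
The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are real and simple.
\end{assumption}

Let $\Psi=[\psi_1,\dots,\psi_n]$ be a matrix of corresponding eigenvectors and put $z=\Psi^{-1}x$, so that $z^j[k+1]=\lambda_jz^j[k]$. It suffices to estimate each coordinate $z^j$ and set $\hat x_i=\Psi\hat z_i$. Node $i$ can detect the modes with index in
\[
\mathcal D_i=\{j:\ |\lambda_j|<1\ \text{or}\ C_i\psi_j\ne0\}.
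\]
For $\lambda_j\in\sigma_U(A)$, the nodes in $\mathcal S_j=\{i:j\in\mathcal D_i\}$ are the \emph{sources} of that mode, and the others are its \emph{followers}.

\subsection{State Estimation by Source Nodes}
Let $\Lambda_i=\operatorname{diag}(\lambda_j)_{j\in\mathcal D_i}$, and let $\bar C_i$ have the columns $C_i\psi_j$, $j\in\mathcal D_i$. The omitted columns vanish, so $y_i=\bar C_iz_{\mathcal D_i}$. The pair $(\Lambda_i,\bar C_i)$ is detectable by the PBH test, so there is a gain $L_i$ that makes $\Lambda_i-L_i\bar C_i$ Schur stable. At every step, a regular node $i$ runs the local observer
\begin{equation}\label{eq:luen}
\hat z_{\mathcal D_i}[k+1]=\Lambda_i\hat z_{\mathcal D_i}[k]+L_i\big(y_i[k]-\bar C_i\hat z_{\mathcal D_i}[k]\big).
\end{equation}
Its error is multiplied by $\Lambda_i-L_i\bar C_i$ at each step. Fix $\rho\in(0,1)$ larger than the spectral radii of all these matrices. Then every locally detectable coordinate is estimated with error $O(\rho^k)$.

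\subsection{Distributed State Estimation by Follower Nodes}
The unstable modes are handled separately and in parallel. We fix one and drop its index, writing $\lambda$, $z$, $\hat z_i$ and $\mathcal S$. The error of node $i$ is $e_i=\hat z_i-z$.

A packet sent by a regular node $\ell$ at time $t$ contains the stamp $t$, the estimate $\hat z_\ell[t]$, and a flag $c_\ell[t]\in\{0,1\}$ defined in Section~\ref{sec:parents}. If register $\ell$ of node $i$ holds the stamp $t$ and the estimate $w$, then at time $k$ it is read as
\begin{equation}\label{eq:age}
v_{i\ell}[k]=\lambda^{k-t}w .
\end{equation}
An empty or malformed register is read as all zeros.

A follower $i$ eventually selects a set $\mathcal P_i\subseteq\mathcal N_i$ of at least $2F+1$ \emph{parents}. At each later update it sorts the values $v_{i\ell}[k]$, $\ell\in\mathcal P_i$, deletes the $F$ largest and the $F$ smallest, and sets
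\begin{equation}\label{eq:rule}
\hat z_i[k+1]=\lambda\sum_{\ell\text{ not deleted}}\omega_{i\ell}[k]\,v_{i\ell}[k].
\end{equation}
The weights are nonnegative, sum to one, and are otherwise arbitrary. At all other steps it sets $\hat z_i[k+1]=\lambda\hat z_i[k]$.

\begin{remark}
Rule (5) of \cite{safi} uses $w$ in place of $\lambda^{k-t}w$, and does not specify the steps between updates. The factor $\lambda^{k-t}$ is taken from \cite{ms18}. The two rules agree when $\lambda=1$ or when the data are current. Scenario~\ref{sc:delay} shows that the printed rule fails for every other unstable $\lambda$.
\end{remark}

\section{Main Results}\label{sec:main}

Call a register \emph{clean} at time $k$ if its owner is regular and it holds a packet that the owner sent at some time $t\in(k-D,k]$. For such a register, \eqref{eq:age} and $z[k]=\lambda^{k-t}z[t]$ give
\begin{equation}\label{eq:clean}
v_{i\ell}[k]-z[k]=\lambda^{k-t}e_\ell[t],\qquad 0\le k-t<D .
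\end{equation}

\begin{lemma}\label{lm:count}
Under Assumption~\ref{as:link}, for all large $k$, all but at most $F$ registers of each regular node are clean.
\end{lemma}

\begin{proof}
Every register was written during the last $\bar k$ steps. In those steps the neighboring spoofers wrote to at most $f\alpha\bar k=F$ registers. Each of the others was last written by its regular owner, with a packet delayed by at most $\bar\tau$.
\end{proof}

\subsection{Selection of Parent Nodes}\label{sec:parents}
The following is Algorithm~1 of \cite{safi}, with the activation message $\chi_j$ written as the flag $1$.

\begin{algo}\label{alg:parents}
A regular source always has flag $1$. A regular follower $i$ starts with flag $0$. At the first update $k$ at which it has seen the flag $1$ under at least $2F+1$ distinct names, it stores those names permanently as $\mathcal P_i$. It has flag $1$ from time $k+1$ on. A node with flag $1$ is called \emph{active}.
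\end{algo}

It makes no difference below whether a follower remembers old flags or only inspects its current registers. Flags are not read once all regular nodes are active, so they may then be discontinued.

In \cite[Section~4.1]{safi}, a spoofer attacks this phase by sending or withholding $\chi_j$ under its own name, and by sending messages \emph{other than} $\chi_j$ under the names of regular nodes. We record this as an assumption.

\begin{assumption}\label{as:flag}
A spoofer does not send the flag $1$ under the name of a regular node.
\end{assumption}

\subsection{Spoof-Resilient Graph Topologies}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:clock}--\ref{as:flag} hold, with an $f$-local set of spoofers of capacity $\alpha$. Suppose that $\mathcal G$ is strongly $(3(\beta+1)f+1)$-robust with respect to $\mathcal S_j$ for every $\lambda_j\in\sigma_U(A)$. Then \eqref{eq:luen}--\eqref{eq:rule} and Algorithm~\ref{alg:parents} achieve resilient omniscience, and $\hat x_i[k]-x[k]=O(\rho^k)$ for all $i\in\mathcal R$.
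\end{theorem}

\begin{proof}
Fix an unstable mode. Call a regular node $i$ \emph{good} if it eventually becomes active and $e_i[k]=O(\rho^k)$. Regular sources are good. Suppose that the set $\mathcal C$ of regular nodes that are not good is nonempty. By robustness, some node of $\mathcal C$ has $3F+1$ neighbors outside $\mathcal C$. At all large times at least $2F+1$ of their registers are clean, by Lemma~\ref{lm:count}. These hold recent packets of good nodes, and so show the flag $1$. Hence some node of $\mathcal C$ becomes active.

Let $i$ be a node of $\mathcal C$ with the earliest activation time. By Assumption~\ref{as:flag}, its regular parents were active before it, so they are good. By Lemma~\ref{lm:count} and \eqref{eq:clean}, there is a constant $M$ such that, at every late update $k$, all but at most $F$ of the values that $i$ sorts lie within $M\rho^k$ of $z[k]$. Deleting $F$ values from each end removes every value outside this interval, so \eqref{eq:rule} gives $|e_i[k+1]|\le|\lambda|M\rho^k$. Until the next update, at most $\bar k$ steps later, the error is just multiplied by $\lambda$ at each step. Thus $i$ is good, a contradiction.
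\end{proof}

\begin{remark}
Assumption~\ref{as:flag} is not needed if, at each regular node, the spoofers only ever use a fixed set of at most $F$ names, their own included. The parents outside that set were active before $i$ and have clean registers at all large times. This is all that the second paragraph of the proof uses.
\end{remark}

\subsection{Rank-Based Update Rule}
Theorem~\ref{th:main} is complete at this point. We now show how to dispense with Assumption~\ref{as:flag} altogether. A forged flag is dangerous because the choice of parents is permanent, so we let a follower choose again at every update. Preferring the neighbors with the smallest labels is the idea behind the freshness indices of \cite{aoi}, where a Byzantine-resilient version is also given. Our label counts hops instead of elapsed time.

\begin{algo}\label{alg:rank}
Replace the flag by a nonnegative integer, the \emph{rank}. A regular source always has rank $0$, and a regular follower $i$ starts with any positive rank. At each update $k$, it takes as $\mathcal P_i$ the owners of $2F+1$ registers showing the smallest ranks, and applies \eqref{eq:rule}. From time $k+1$ until its next update takes effect, its rank is one more than the largest rank in those registers.
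\end{algo}

Under the graph condition every follower has at least $3F+1$ neighbors, so this rule is well defined.

\begin{theorem}\label{th:rank}
With Algorithm~\ref{alg:rank} in place of Algorithm~\ref{alg:parents}, Theorem~\ref{th:main} holds without Assumption~\ref{as:flag}. In particular, estimates, stamps and ranks may all be forged.
\end{theorem}

\begin{proof}
Fix an unstable mode. Suppose that the set $\mathcal C$ of regular nodes with unbounded rank is nonempty. It contains no source, so some $i\in\mathcal C$ has $3F+1$ neighbors outside $\mathcal C$. At all large times at least $2F+1$ of their registers are clean, and show ranks bounded by a constant. Then the rank of $i$ is bounded too, a contradiction. So all regular ranks are bounded.

Let $E_m[k]$ be the largest $|e_i[k]|$ among the regular nodes whose rank at time $k$ is at most $m$, or $0$ if there are none. It remains to show that $E_m[k]=O(\rho^k)$ for each $m$. For $m=0$ only sources occur. Let $m\ge1$, and let a regular follower $i$ have rank at most $m$ at a large time $k$. At its last update $k'\in[k-\bar k,k)$, all the selected registers showed ranks at most $m-1$, and all but at most $F$ were clean. By \eqref{eq:clean} and the deletion of $F$ values from each end,
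\[
|e_i[k]|\le|\lambda|^{\bar k+D}\max_{k'-D<t\le k'}E_{m-1}[t].
\]
The claim follows by induction on $m$.
\end{proof}

\section{Example Scenarios}\label{sec:ex}

Both scenarios have a scalar plant, with $C_i=1$ at the sources and $C_i=0$ at the followers. Both satisfy Assumptions~\ref{as:clock}--\ref{as:eig} and the graph condition of Theorem~\ref{th:main}.

\begin{scenario}[Uncompensated delay]\label{sc:delay}
Let $A=\lambda$ with $|\lambda|\ge1$ and $\lambda\ne1$, and let $z[0]=1$. There are no spoofers. Each of $3F+1$ sources has an exact estimate and an edge to a single follower $i$. All nodes transmit and update at every step, and every delay equals one. Once $i$ is active, the rule printed in \cite{safi} gives
\[
\hat z_i[k+1]=\lambda z[k-1]=\lambda^k,\qquad\text{so}\qquad e_i[k+1]=(1-\lambda)\lambda^k\not\to0 .
\]
Hence \cite[Theorem~3]{safi} is false as printed. The gap is in the proof of Lemma~3 there, which identifies a delayed time with the current time in the limit.
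\end{scenario}

\begin{scenario}[Forged activation]\label{sc:flag}
Let $A=1$, $z\equiv0$, $f=\alpha=1$ and $\bar k=2$, so that $F=2$. The sources are six regular nodes $1,\dots,6$ and one spoofer $s$. Each has an edge to the two followers $a$ and $b$, which also have edges to each other. This graph is strongly $7$-robust with respect to the sources.

All estimates start at $1$ and the observer gains equal $1$, so the regular sources hold $0$ from time $1$ on. Regular nodes transmit at even steps, and followers update at odd steps. The edges leaving $4,5,6$ have delay four, and all others have delay zero. Every packet of $s$ carries the estimate $1$ and the flag $1$. At even steps $s$ uses its own name. At step $1$ it sends to $a$ under the name $b$. At steps $3,5,7,\dots$ it sends to both followers under the name $1$.

Under Algorithm~\ref{alg:parents}, node $a$ selects $\mathcal P_a=\{1,2,3,s,b\}$ at step $1$, and node $b$ selects $\mathcal P_b=\{1,2,3,s,a\}$ at step $3$. From step $3$ on, each filtering follower reads $0$ under the names $2$ and $3$. It reads $1$ under the names $1$ and $s$ and, by induction, under the name of the other follower. The value that survives is the median, which is $1$. Both errors therefore equal $1$ forever, and Assumption~\ref{as:flag} cannot be omitted from Theorem~\ref{th:main}.
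\end{scenario}

\section{Conclusion}\label{sec:concl}
In the model above, with delays compensated and activation messages not forged, the robustness condition of \cite{safi} is sufficient for one reason: the first failing node to become active has no failing regular parent. The statement is false without either of these two provisos, although the second can be removed by selecting parents by rank. We have treated fixed graphs and real, simple eigenvalues. The time-varying and randomized variants in \cite{safi} are not addressed here.

\end{document}
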